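# THE SET OF SUCCESSFUL EXPONENTS IN NONCONVEX SPARSE PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sensing, if $\ell_p$-minimization recovers all $k$-sparse signals, then so does $\ell_q$-minimization for every $q<p$. We show that this principle fails for phaseless measurements, and we classify the sets of exponents $p\in(0,1]$ for which recovery succeeds. For complex matrices and $k\ge3$, they are exactly the finite unions of intervals and points. In particular, $\ell_1$-minimization can succeed while $\ell_p$-minimization fails for every $p<1$. For real matrices and $k\geq 2$, the nonempty sets are exactly the complements of finite unions of compact intervals. Each set $P$ is realized with the optimal order $k+(\sup P)k\log(n/k)$ of measurements, up to a factor depending on its number of components. We also prove that, in the complex case, injectivity on $(2k-1)$-sparse signals guarantees success for all small $p$, whereas injectivity on $(2k-2)$-sparse signals guarantees it for no $p$. Finally, we determine the order of the stability constant that restores the passage from $p$ to $q$.

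**Keywords.** Instance optimality; Nonconvex optimization; Null space property; Sampling complexity; Sparse phase retrieval.

## 1. Introduction

In phase retrieval, a signal $x\in\mathbb F^n$, $\mathbb F\in\{\mathbb R,\mathbb C\}$, has to be found up to a unimodular factor from the intensities $|Ax|^2$, where $A\in\mathbb F^{m\times n}$ is known. A number of measurements proportional to $n$ suffices for arbitrary signals [1]. For $k$-sparse signals, a number proportional to $k$ suffices [2].

A standard way to use sparsity is the model
$$(\ell_p\text{ minimization})\qquad \min_{z\in\mathbb F^n}\|z\|_p^p\qquad\text{s.t. }|Az|^2=|Ax|^2,\tag{1.1}$$
with $0<p\le1$. For $p=1$, Wang and Xu characterized exact recovery by a null space property [2], and $m\gtrsim k\log(n/k)$ Gaussian measurements are sufficient [3, 4]. Xia and Zhou [5] obtained the sufficient condition $m\gtrsim k+pk\log(n/k)$ for complex Gaussian measurements. Their condition weakens as $p$ decreases, and their experiments also favor small $p$.

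For linear measurements, the advantage of small $p$ holds for every individual matrix. Gribonval and Nielsen [6] proved that recovery of all $k$-sparse signals passes from any exponent to all smaller ones. The successful exponents therefore form an initial interval of $(0,1]$, see also [7]. This interval is nonempty as soon as the matrix is injective on $k$-sparse signals [8]. The comparison can be reversed if only a fixed support and sign pattern is to be recovered [9], but we always require recovery of all $k$-sparse signals. For phaseless measurements, the closest result that we know is due to You, Huang and Wang [10]. They showed that, for real $A$ and fixed data, solutions of (1.1) are sparsest solutions when $p$ is below a threshold depending on the data.

This raises the question of whether a smaller exponent in (1.1) is always at least as good. More precisely, define
$$\mathcal P_k(A):=\{p\in(0,1]\mid\text{for every $k$-sparse $x$, every solution $x^\#$ of (1.1) satisfies }x^\#(x^\#)^*=xx^*\}.$$
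*Which subsets of $(0,1]$ are of the form $\mathcal P_k(A)$?*

We answer this question for $k\ge2$ over $\mathbb R$ and for $k\ge3$ over $\mathbb C$. The two answers differ from each other and from the linear one. For example, there are complex matrices with $m\lesssim k\log(n/k)$ and $\mathcal P_k(A)=\{1\}$, and others with $\mathcal P_k(A)=\{1/2\}$. No real matrix behaves in this way, but success and failure can alternate arbitrarily often over both fields.

## 2. Notations

We write $x\sim z$ if $z=cx$ with $c\in\mathbb F$ and $|c|=1$, or equivalently if $xx^*=zz^*$. A pair $(x,z)$ is an *ambiguity* of $A$ if $|Ax|=|Az|$ and $x\not\sim z$. Set
$$\Delta_p(x,z):=\|z\|_p^p-\|x\|_p^p.$$
Then $p\in\mathcal P_k(A)$ if and only if $\Delta_p(x,z)>0$ for every ambiguity with $\|x\|_0\le k$. We call $A$ *$k$-injective* if no ambiguity consists of two $k$-sparse vectors. Since $\Delta_p$ is antisymmetric, $\mathcal P_k(A)\neq\emptyset$ implies that $A$ is $k$-injective.

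The same definitions apply to a linear map on a subspace $G\subset\mathbb F^n$. Ambiguities are then pairs in $G$, while sparsity and quasi-norms refer to the coordinates of $\mathbb F^n$.

The restriction of $x$ to an index set $T$ is $x_T$, and $\mathbf 1_s$ is the vector of $s$ ones. Set $\langle x,z\rangle:=x^*z$ and $\sigma_K(x)_p:=\min_{\|y\|_0\le K}\|x-y\|_p$. If $\operatorname{supp}x\subset T$, the $p$-triangle inequality gives
$$\Delta_p(x,x+g)\ge\|g_{T^c}\|_p^p-\|g_T\|_p^p.\tag{2.1}$$
Single points count as compact intervals. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 3. Main Results

We begin with the classification.

**Theorem 3.1.** *Let $P\subset(0,1]$ be nonempty.*

*(i) Let $\mathbb F=\mathbb C$ and $k\ge3$. Then $P=\mathcal P_k(A)$ for some matrix $A$ if and only if $P$ is a finite union of intervals.*

*(ii) Let $\mathbb F=\mathbb R$ and $k\ge2$. Then $P=\mathcal P_k(A)$ for some matrix $A$ if and only if $(0,1]\setminus P$ is a finite union of compact intervals.*

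*In both cases, if such a set $P$ has $r$ components and $\bar p=\sup P$, then for every $n\ge16rk$ one can take $A\in\mathbb F^{m\times n}$ with*
$$m\lesssim r^2k+r\bar p\,k\log(n/k).\tag{3.1}$$

**Remark 3.1.** For bounded $r$, the order (3.1) is optimal. Indeed, let $p\in\mathcal P_k(A)$. Any $k$ columns of $A$ are independent, so $m\ge k$. Moreover, every real $k$-sparse $x$ minimizes $\|z\|_p$ under the $2m$ real linear equations $Az=Ax$. If $2m<n$, then [11, Lemma 2.4] gives $2m\ge ps\ln(n/(4s))/\ln9$ with $s=\lfloor k/2\rfloor$. In all cases $m\gtrsim k+\bar pk\log(n/k)$.

The next theorem identifies the injectivity needed for (1.1) to succeed as $p$ tends to zero. In contrast with [10], the threshold $\varepsilon$ does not depend on the signal.

**Theorem 3.2.** *Let $k\ge2$.*

*(i) If $\mathbb F=\mathbb R$ and $A$ is $k$-injective, then $(0,\varepsilon)\subset\mathcal P_k(A)$ for some $\varepsilon>0$.*

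*(ii) If $\mathbb F=\mathbb C$ and $A$ is $(2k-1)$-injective, then $(0,\varepsilon)\subset\mathcal P_k(A)$ for some $\varepsilon>0$.*

*(iii) For every $n\ge4k-2$, there is a $(2k-2)$-injective $A\in\mathbb C^{m\times n}$ with $m\lesssim k$ and $\mathcal P_k(A)=\emptyset$.*

*(iv) If $\mathbb F=\mathbb C$ and $\mathcal P_2(A)$ contains some $q<1$, then $(0,\varepsilon)\subset\mathcal P_2(A)$ for some $\varepsilon>0$.*

**Remark 3.2.** The ranges of $k$ in Theorem 3.1 cannot be enlarged. The set $\mathcal P_1(A)$ is always an initial interval, because $\|z\|_p$ is nonincreasing in $p$ and is constant for $1$-sparse $z$. By (iv), the set $\{1/2\}$ does not occur for $k=2$. We do not give a full list of the sets that occur for $\mathbb F=\mathbb C$ and $k=2$.

Alternation between success and failure is not confined to a null set of matrices.

**Theorem 3.3.** *Let $S,U\subset(0,1]$ be disjoint nonempty compact sets and let $\bar p=\max S$. There is a constant $C=C(S,U)$ such that, whenever $2\le k\le n$ and*
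$$C\big(k+\bar pk\log(n/k)\big)\le m\le n/2,$$
*the set of $A\in\mathbb F^{m\times n}$ with $S\subset\mathcal P_k(A)$ and $U\cap\mathcal P_k(A)=\emptyset$ has nonempty interior.*

Thus a Gaussian matrix shows any prescribed finite pattern of successes and failures with positive probability. We do not claim that this probability is large, so there is no conflict with the high-probability guarantee in [5].

Lastly, we give a substitute for the Gribonval–Nielsen theorem. Following the notion studied in [12], call $A$ *$(p,K,C)$-instance optimal* if, for every $x\in\mathbb F^n$, every solution $x^\#$ of (1.1) satisfies
$$\min_{|c|=1}\|x^\#-cx\|_p\le C\sigma_K(x)_p.$$

**Theorem 3.4.** *Let $0<q<p\le1$ and $2\le k<K$.*

*(i) If $A$ is $(p,K,C)$-instance optimal with $C<\big((K-k)/k\big)^{1/q-1/p}$, then $q\in\mathcal P_k(A)$.*

*(ii) There is a $(p,K,C)$-instance optimal matrix $A$ with $C\le C_{p,q}(K/k)^{1/q-1/p}$ and $q\notin\mathcal P_k(A)$. Here $C_{p,q}$ depends only on $p$ and $q$.*

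For $K\ge2k$, the two bounds agree up to a factor depending on $p$ and $q$. Part (ii) also shows that exact $\ell_1$ recovery of all $K$-sparse signals, however large $K$ is, does not imply $\ell_q$ recovery of all $2$-sparse signals.

## 4. Examples

Two small cases show the mechanisms behind Theorem 3.1. The matrices are supplied by Lemmas 5.1, 5.3 and 5.4 below.

First, take
$$u=(1,1,0,0,0),\qquad v=(0,0,\tfrac94,\tfrac1{100},\tfrac1{100}).$$
There is a real matrix whose only ambiguities $(x,z)$ with $2$-sparse $x$ are $(\alpha u,\pm\alpha v)$, $\alpha\ne0$. We have $\|u\|_p^p=2$ for all $p$. On the other hand, $\|v\|_p^p$ equals $2.27$ at $p=1$, equals $1.7$ at $p=1/2$, and tends to $3$ as $p\to0$. Hence all $2$-sparse signals are recovered for $p=1$ and for small $p$, but not for $p=1/2$.

Second, for $t\in\mathbb C\setminus\{0\}$ with $|1-t|=1$, take
$$x_t=(1,t,t,0,0,0,0,0),\qquad z_t=(1,0,0,2t,-|t|^2,-|t|^2,-|t|^2,-|t|^2).$$
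There is a complex matrix $A$ for which these pairs are ambiguities and decide the recovery of $3$-sparse signals. We have
$$\Delta_p(x_t,z_t)=|t|^p\big(2^p-2+4|t|^p\big).$$
This is always positive for $p=1$. For each $p<1$, it is negative when $t$ is small. Thus $\mathcal P_3(A)=\{1\}$.

## 5. Proofs

### 5.1. Proof of Theorem 3.1.

#### 5.1.1. *Auxiliary Results.*

The first lemma builds a matrix with prescribed ambiguities. It links phases by polarization, a device used for instance in [13].

**Lemma 5.1.** *Let $G_1,\dots,G_\ell$ be nonzero subspaces of $\mathbb F^N$ whose sum is direct. Let $B_\nu:G_\nu\to\mathbb F^{m_\nu}$ be injective linear maps with $m_\nu\le11$. There is a matrix $M$ with $N$ columns and $\lesssim(\ell+1)N$ rows whose ambiguities are exactly those of $B_1,\dots,B_\ell$.*

*Proof.* Choose $G_0$ with $\mathbb F^N=G_0\oplus\dots\oplus G_\ell$. In dimension $d$, $4d-2$ generic measurements have no ambiguity [1]. So there is an injective $B_0$ on $G_0$ with at most $4N$ rows and no ambiguity.

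For $x=\sum_\nu x_\nu$ with $x_\nu\in G_\nu$, put $\xi_\nu=B_\nu x_\nu$. Let $Mx$ list all entries of all $\xi_\nu$, together with all sums
$$(\xi_\nu)_l+c(\xi_\mu)_{l'},\qquad \nu<\mu,\quad c\in\{1,\mathrm i\}\cap\mathbb F.$$
As $\ell\le N$, there are $\lesssim(\ell+1)N$ rows. The vector $|Mx|$ determines each $|\xi_\nu|$ and each $\xi_\nu\xi_\mu^*$ with $\nu\ne\mu$.

Suppose that $|Mx|=|Mz|$, and put $\zeta_\nu=B_\nu z_\nu$. Then $x_\nu=0$ exactly when $z_\nu=0$. If $x_\nu,x_\mu\neq0$ with $\nu\ne\mu$, then $\zeta_\nu\zeta_\mu^*=\xi_\nu\xi_\mu^*\neq0$. This gives $\zeta_\nu=c_\nu\xi_\nu$ and $\zeta_\mu=c_\mu\xi_\mu$ with $|c_\nu|=|c_\mu|=1$ and $c_\nu\bar c_\mu=1$. Hence $z\sim x$ whenever $x$ has at least two nonzero components. If $x,z$ lie in a single $G_\nu$, then $|Mx|=|Mz|$ is equivalent to $|B_\nu x|=|B_\nu z|$. □

**Lemma 5.2.** *Let $B_1,\dots,B_\ell$ be as in Lemma 5.1, on subspaces of $\mathbb F^{n_0}$. Let $n\ge\max\{n_0,k\}$ and $\bar p\in(0,1]$. There is $A\in\mathbb F^{m\times n}$ with*
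$$m\lesssim(\ell+1)\big(n_0+k+\bar pk\log(n/k)\big)$$
*such that every ambiguity of a $B_\nu$, padded with zeros, is an ambiguity of $A$, and*
$$(0,\bar p]\cap\bigcap_\nu\mathcal P_k(B_\nu)\ \subset\ \mathcal P_k(A)\ \subset\ \bigcap_\nu\mathcal P_k(B_\nu).\tag{5.1}$$
*If all $B_\nu$ are $k$-injective, then so is $A$.*

*Proof.* By [14], there is a real matrix $\Phi$ with $n-n_0$ columns and $m'\lesssim k+\bar pk\log(n/k)$ rows for which linear $\ell_{\bar p}$-minimization recovers all real $k$-sparse vectors. (If this bound exceeds $n-n_0$, use the identity.) By [6], the same holds for all $p\le\bar p$. Equivalently [11, Lemma 2.2], the matrix $\Psi=\operatorname{diag}(I_{n_0},\Phi)$ satisfies
$$\|g_T\|_p^p<\|g_{T^c}\|_p^p\qquad(0\ne g\in\ker\Psi,\ |T|\le k,\ p\le\bar p)\tag{5.2}$$
for real $g$. For complex $g$, apply the real inequality to $\operatorname{Re}(e^{\mathrm i\theta}g)$ and integrate over $\theta$.

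Apply Lemma 5.1 in $\mathbb F^{n_0}\oplus\mathbb F^{m'}$ and set $A=M\Psi$. The ambiguities of the $B_\nu$ are ambiguities of $A$, which gives the second inclusion in (5.1).

Let $(x,z)$ be an ambiguity of $A$ with $\|x\|_0\le k$. Write $x=(x',x'')$ and $z=(z',z'')$ with $x',z'\in\mathbb F^{n_0}$. If $\Psi z\sim\Psi x$, then (2.1) and (5.2) give $\Delta_p(x,z)>0$ for $p\le\bar p$. By symmetry, $z$ cannot then be $k$-sparse.

Otherwise, $\Phi x''=\Phi z''=0$ and $(x',z')$ is an ambiguity of some $B_\nu$. By (5.2), $x''=0$, so $\Delta_p(x,z)\ge\Delta_p(x',z')$. The remaining assertions follow. □

We use two kinds of maps $B_\nu$. Define
$$Q(\alpha,\beta)=\begin{cases}(\alpha+\beta,\ \alpha-\beta),&\mathbb F=\mathbb R,\\(\alpha+\beta,\ \alpha-\beta,\ \alpha+\mathrm i\beta),&\mathbb F=\mathbb C.\end{cases}$$

**Lemma 5.3.** *We have $|Q(\alpha',\beta')|=|Q(\alpha,\beta)|$ if and only if $(\alpha',\beta')\sim(\alpha,\beta)$ or $(\alpha',\beta')\sim(\bar\beta,\bar\alpha)$. If in addition $|\beta'|=|\beta|$, the first alternative holds.*

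*Consequently, if $u,v$ have disjoint supports and $0<\|u\|_0\le k<\|v\|_0$, the map $B(\alpha u+\beta v)=Q(\alpha,\beta)$ satisfies*
$$\mathcal P_k(B)=\{p\in(0,1]\mid\|v\|_p>\|u\|_p\}.$$

*Proof.* Knowing $|Q(\alpha,\beta)|$ is equivalent to knowing $|\alpha|^2+|\beta|^2$ and $\alpha\bar\beta$. These determine the matrix $(\alpha,\beta)^\top(\bar\alpha,\bar\beta)$ up to an exchange of its diagonal entries. This proves the first part. The second follows because the $k$-sparse vectors in $\operatorname{span}\{u,v\}$ are the multiples of $u$. □

The next construction replaces the strict inequality by a weak one. It is the source of the difference between the two fields.

**Lemma 5.4.** *Let $f,u,v,w$ be nonzero complex vectors with disjoint supports such that*
$$\|f\|_0+\|u\|_0\le k<\|f\|_0+\|u\|_0+\|v\|_0,\qquad\|w\|_0>k.$$
*For $x=\lambda f+\alpha u+\beta v+(\gamma-\beta)w$, define*
$$Bx=\big(\lambda,\ Q(\alpha,\beta),\ Q(\alpha,\gamma),\ \lambda+\alpha+\beta,\ \lambda+\mathrm i(\alpha+\beta),\ \lambda-\beta,\ \lambda+\gamma\big)\in\mathbb C^{11}.$$
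*Then $B$ is an injective linear map, it is $k$-injective, and*
$$\mathcal P_k(B)=\{p\in(0,1]\mid\|v\|_p\ge\|u\|_p\}.$$
*When $\|v\|_p<\|u\|_p$, recovery fails for a signal in $\operatorname{span}\{f,u\}$.*

*Proof.* Linear injectivity is clear. Let $t\neq0$ satisfy $|1-t|=1$, so that $t+\bar t=|t|^2$. The vectors
$$x_t=f+tu,\qquad z_t=f+tv-|t|^2w$$
have coordinates $(\lambda,\alpha,\beta,\gamma)=(1,t,0,0)$ and $(1,0,t,-\bar t)$. Substitution gives $|Bx_t|=|Bz_t|$. Also
$$\Delta_p(x_t,z_t)=|t|^p\big(\|v\|_p^p-\|u\|_p^p+|t|^p\|w\|_p^p\big),$$
which is negative for small $t$ if $\|v\|_p<\|u\|_p$.

Conversely, let $(x,z)$ be an ambiguity with $\|x\|_0\le k$, and mark the coordinates of $z$ by primes. Sparsity forces $\gamma=\beta$ and $\lambda\alpha\beta=0$. The moduli of $\lambda$, $\alpha+\beta$, $\lambda+\alpha+\beta$ and $\lambda+\mathrm i(\alpha+\beta)$ determine $(\lambda,\alpha+\beta)$ up to a phase. After rotating $z$, we may therefore assume that
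$$\lambda'=\lambda,\qquad\alpha'+\beta'=\alpha+\beta.$$

*Case 1: $|\beta'|=|\beta|$.* By Lemma 5.3, $(\alpha',\beta')=c(\alpha,\beta)$ with $|c|=1$. If $\alpha+\beta\ne0$, then $c=1$. If $\alpha+\beta=0$, then $\lambda\alpha\beta=0$ gives $\lambda=0$ or $\alpha=\beta=0$. In each situation $(\lambda',\alpha',\beta')\sim(\lambda,\alpha,\beta)$. Since $z\not\sim x$, we get $\gamma'\ne\beta'$ and
$$\Delta_p(x,z)=|\gamma'-\beta'|^p\|w\|_p^p>0.$$

*Case 2: $|\beta'|\neq|\beta|$.* The entry $\lambda-\beta$ shows that $\lambda\ne0$, so $\alpha\beta=0$. Lemma 5.3 gives $|\alpha'|=|\beta|$ and $|\beta'|=|\alpha|$. From $|\alpha'|^2+|\gamma'|^2=|\alpha|^2+|\beta|^2$ we get $|\gamma'|=|\alpha|$.

If $\alpha=0$, then $\beta'=\gamma'=0$, and the last two entries give $|\lambda-\beta|=|\lambda+\beta|=|\lambda|$. The parallelogram law gives $\beta=0$, contrary to $|\beta'|\ne|\beta|$.

Hence $\beta=\gamma=\alpha'=0$ and $\beta'=\alpha\ne0$. The last two entries now give $|\lambda-\beta'|=|\lambda+\gamma'|=|\lambda|$. By the parallelogram law again, $\gamma'\neq\beta'$. Therefore
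$$\Delta_p(x,z)=|\alpha|^p\big(\|v\|_p^p-\|u\|_p^p\big)+|\gamma'-\beta'|^p\|w\|_p^p,$$
which is positive if $\|v\|_p\ge\|u\|_p$.

In both cases $\gamma'\ne\beta'$, so $z$ is not $k$-sparse. □

**Lemma 5.5.** *Let $k\ge2$ and $0<a\le b<\infty$. There is $v\in\mathbb R^{k+1}$ with positive entries such that*
$$\{p>0\mid\|v\|_p^p\le2\}=[a,b],\qquad\{p>0\mid\|v\|_p^p<2\}=(a,b).$$

*Proof.* For $1\le\rho<2$, take $v=\big(\rho^{1/a},((2-\rho)/k)^{1/a}\mathbf 1_k\big)$ and $g_\rho(p)=\|v\|_p^p$. The function $g_\rho$ is strictly convex, and $g_\rho(a)=2$. For $\rho=1$, its derivative is negative everywhere. As $\rho\to2$, we have $g_\rho(b)\to2^{b/a}$ and $g_\rho'(a)\to(2\ln2)/a>0$. By continuity, we can choose $\rho$ with $g_\rho(b)=2$ if $b>a$, and with $g_\rho'(a)=0$ if $b=a$. □

The last tool describes limits of failing pairs. The passage to $y\pm h$ in part (b) is the usual link between injectivity and its infinitesimal version, see [15].

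**Lemma 5.6.** *Let $A_j\to A$, let $p_j\in(0,1]$ tend to $p\in[0,1]$, and let $|T|\le k$. Suppose that*
$$\operatorname{supp}x^j\subset T,\qquad|A_jx^j|=|A_jz^j|,\qquad\Delta_{p_j}(x^j,z^j)\le0,\qquad\|z^j-x^j\|_\infty=1.$$
*Pass to a subsequence along which $h^j:=z^j-x^j\to h$, $|x^j_l|\to\infty$ for $l$ in a set $I\subset T$, and $(x^j_l,z^j_l)\to(x^\circ_l,z^\circ_l)$ for $l\notin I$.*

*(a) If $p=0$, then $\|z^\circ_{I^c}\|_0\le k-|I|$. If $0<p<1$, then $\Delta_p(x^\circ_{I^c},z^\circ_{I^c})\le0$.*

*(b) Assume also that $\langle x^j,z^j\rangle\ge0$. If $I=\emptyset$, then $(x^\circ,z^\circ)$ is an ambiguity of $A$. If $I\ne\emptyset$ and $y$ is a limit point of $x^j/\|x^j\|_2$, then $\operatorname{supp}y\subset I$, $\langle y,h\rangle\in\mathbb R$, and $(y+h,y-h)$ is an ambiguity of $A$.*

*Proof.* (a) For $l\in I$, $p<1$ and large $j$,
$$\big||z^j_l|^{p_j}-|x^j_l|^{p_j}\big|\le p_j(|x^j_l|-1)^{p_j-1}\to0.$$
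This proves the assertion for $0<p<1$. For $p=0$, it gives
$$\|z^\circ_{I^c}\|_0\le\liminf_j\|z^j_{I^c}\|_{p_j}^{p_j}\le\limsup_j\|x^j_{I^c}\|_{p_j}^{p_j}\le k-|I|.$$

(b) If $I=\emptyset$, then $|Ax^\circ|=|Az^\circ|$. The relations $\langle x^\circ,z^\circ\rangle\ge0$ and $z^\circ\ne x^\circ$ exclude $z^\circ\sim x^\circ$.

If $I\ne\emptyset$, then $\operatorname{supp}y\subset I$, and $\langle y,h\rangle$ is real because each $\langle x^j,h^j\rangle$ is. Entrywise, we have
$$2\operatorname{Re}\big(\overline{A_jx^j}\cdot A_jh^j\big)+|A_jh^j|^2=0.$$
Dividing by $\|x^j\|_2$ and taking the limit gives $\operatorname{Re}(\overline{Ay}\cdot Ah)=0$, that is, $|A(y+h)|=|A(y-h)|$. Finally,
$$\|yh^*+hy^*\|_F^2=2\|h\|_2^2+2\langle y,h\rangle^2>0,$$
so $y+h\not\sim y-h$. □

#### 5.1.2. *Proof of sufficiency and of (3.1).*

*Proof.* The set $(0,1]\setminus P$ has at most $r+1$ components. It is thus a union of $\ell\le2r+2$ sets $E_\nu$, each of which is a compact interval or an open interval $(a,b)$ with $0\le a<b\le1$. In the real case only compact intervals are needed. On disjoint blocks of coordinates, we construct maps $B_\nu$ with $\mathcal P_k(B_\nu)=(0,1]\setminus E_\nu$. We always take $u=\mathbf 1_2$.

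If $E_\nu=[a,b]$, use Lemma 5.3 with $v$ from Lemma 5.5.

If $E_\nu=(a,b)$, use Lemma 5.4 with $f=\mathbf 1_{k-2}$ and $w=\mathbf 1_{k+1}$. Take $v$ from Lemma 5.5 when $a>0$. When $a=0$, let $v$ have the single nonzero entry $2^{1/b}$, so that $\|v\|_p^p<2$ exactly for $p<b$.

Altogether, we use $n_0\le(2r+2)(3k+2)\le16rk$ coordinates. Since $\bigcap_\nu\mathcal P_k(B_\nu)=P\subset(0,\bar p]$, Lemma 5.2 yields $\mathcal P_k(A)=P$ and (3.1). □

#### 5.1.3. *Proof of necessity.*

*Proof.* By Wilkie's theorem [16], every subset of $\mathbb R$ that is first-order definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of intervals. The graph of $(t,p)\mapsto t^p$ on $[0,\infty)\times(0,1]$ is definable. Writing vectors in real and imaginary parts, we see that $\mathcal P_k(A)$ is definable too. This proves necessity in (i).

For (ii), it remains to prove the following statement:
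$$\text{if $\mathbb F=\mathbb R$ and $A$ is $k$-injective, then $(0,1]\setminus\mathcal P_k(A)$ is compact.}\tag{5.3}$$

Let $p_j\in(0,1]\setminus\mathcal P_k(A)$ tend to $p\in[0,1]$, and let $(x^j,z^j)$ be ambiguities witnessing the failures. There are finitely many supports and sign patterns. So we may assume that all these pairs lie in one subspace
$$L=\{(x,z)\mid\operatorname{supp}x\subset T,\ Az=DAx\},$$
where $|T|\le k$ and $D$ is diagonal with entries $\pm1$.

The space $L$ cannot contain both $(a,a)$ and $(b,-b)$ with $a,b\ne0$, since $(a+b,a-b)$ would contradict $k$-injectivity. Changing the signs of $D$ and of all $z^j$ if necessary, we may assume that $L$ contains no $(b,-b)$ with $b\ne0$. Then every $(x,z)\in L$ with $z\ne x$ is an ambiguity.

Normalize $\|z^j-x^j\|_\infty=1$ and adopt the notation of Lemma 5.6. For $J\subset T$, define $\pi_J(x,z)=(x_{J^c},z-x)$ on $L$. We claim that
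$$\frac{|x^j_l|}{\|\pi_J(x^j,z^j)\|_2}\to\infty\ \text{ for all }l\in J\quad\Longrightarrow\quad(d,d)\in L\text{ for some $d$ with }\operatorname{supp}d=J.\tag{5.4}$$
Indeed, $\ker\pi_J$ consists of pairs $(d,d)$ with $\operatorname{supp}d\subset J$. If the functional $x_l$ vanished on $\ker\pi_J$, it would factor linearly through $\pi_J$, and the ratio would be bounded. A generic element of $\ker\pi_J$ therefore has the required support.

The range of $\pi_I$ is closed. Hence the limits $x^\circ_{I^c},z^\circ_{I^c}$ extend to a pair $(x^\circ,z^\circ)\in L$ with $z^\circ-x^\circ=h\ne0$. This pair is an ambiguity.

(a) *The case $p=0$.* Lemma 5.6(a) gives $\|z^\circ\|_0\le k$. This contradicts $k$-injectivity, so the case does not occur.

(b) *The case $0<p<1$.* Take $d$ from (5.4) with $J=I$. For every $t\in\mathbb R$, the pair $(x^\circ+td,z^\circ+td)$ is an ambiguity. By Lemma 5.6(a),
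$$\Delta_p(x^\circ+td,z^\circ+td)\le\varphi(t):=\sum_{l\in I}\big(|z_l^\circ+td_l|^p-|x_l^\circ+td_l|^p\big).$$
For fixed $b\in\mathbb R$ and $R\to\infty$,
$$\int_{-R}^R|t+b|^p\,dt=\frac{(R+b)^{p+1}+(R-b)^{p+1}}{p+1}=\frac{2R^{p+1}}{p+1}+O(R^{p-1}).$$
Since $d_l\neq0$ for $l\in I$, it follows that $\int_{-R}^R\varphi\to0$. Thus $\varphi$ is not everywhere positive, and $p\notin\mathcal P_k(A)$.

(c) *The case $p=1$.* We may assume that $p_j<1$. Passing to a subsequence, we may also assume that, for $l\in I$, the sign $s_l$ of $x^j_l$ is constant and $|x^j_l|^{p_j-1}\to\theta_l\in[0,1]$. By the mean value theorem, $|z^j_l|^{p_j}-|x^j_l|^{p_j}\to\theta_ls_lh_l$. Consequently,
$$\Delta_1(x^\circ_{I^c},z^\circ_{I^c})+\sum_{l\in I}\theta_ls_lh_l\le0.$$
The left side is the integral over $\tau\in(0,1)$ of
$$F(\tau):=\Delta_1(x^\circ_{I^c},z^\circ_{I^c})+\sum_{l\in I,\ \theta_l>\tau}s_lh_l.$$
Fix $\tau\in(0,1)$ with $F(\tau)\le0$, and let $J=\{l\in I\mid\theta_l\le\tau\}$. For $l\in J$ and $l'\in I\setminus J$, we have $|x^j_l/x^j_{l'}|^{p_j-1}\to\theta_l/\theta_{l'}<1$. Hence $|x^j_l/x^j_{l'}|\to\infty$, and (5.4) provides $d$ with support $J$.

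For fixed $j$ and large $t$, the average of the two numbers $\Delta_1(x^j\pm td,z^j\pm td)$ equals $\Delta_1(x^j_{J^c},z^j_{J^c})$. As $j\to\infty$, this tends to $F(\tau)\le0$. Therefore the infimum of $\Delta_1$ on
$$\{(x,z)\in L\mid\|z-x\|_\infty=1\}$$
is at most zero. This set is a finite union of closed polyhedra, on each of which $\Delta_1$ is linear and bounded below by $-n$. The infimum is thus attained, and $1\notin\mathcal P_k(A)$. This proves (5.3). □

### 5.2. Proof of Theorem 3.2.

*Proof.* (i) This follows from (5.3).

(ii) Suppose that $p_j\notin\mathcal P_k(A)$ and $p_j\to0$. Rotate and scale the witnessing pairs so that $\langle x^j,z^j\rangle\ge0$ and $\|z^j-x^j\|_\infty=1$. After passing to a subsequence, Lemma 5.6 applies.

If $I=\emptyset$, then $(x^\circ,z^\circ)$ is an ambiguity of two $k$-sparse vectors. Otherwise, $(y+h,y-h)$ is an ambiguity, and
$$\operatorname{supp}y\cup\operatorname{supp}h\subset T\cup\operatorname{supp}z^\circ_{I^c}.\tag{5.5}$$
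The right side has at most $2k-|I|\le2k-1$ elements. Both cases contradict $(2k-1)$-injectivity.

(iii) Apply Lemma 5.4 at sparsity level $2k-2$, with
$$f=\mathbf 1_1,\qquad u=\mathbf 1_{k-1},\qquad v=\tfrac12\mathbf 1_{k-1},\qquad w=\mathbf 1_{2k-1}$$
placed on $4k-2$ coordinates. The resulting map is $(2k-2)$-injective. Since $\|v\|_p<\|u\|_p$ for all $p$, every exponent fails for some vector in $\operatorname{span}\{f,u\}$, and such vectors are $k$-sparse. Now apply Lemma 5.2 at level $2k-2$ with $\bar p=1/\log(en)$.

(iv) The matrix $A$ is $2$-injective. Suppose that failing exponents $p_j$ tend to zero, and argue as in (ii) with $k=2$. Then $I\neq\emptyset$, and both sides of (5.5) must have exactly three elements. After relabeling,
$$I=\{1\},\qquad T=\{1,2\},\qquad\operatorname{supp}z^\circ_{I^c}=\{3\},\qquad x_2^\circ=-h_2\ne0.$$
Put
$$R_j=|x^j_1|\to\infty,\qquad r_j=\max_{l\notin\{1,3\}}|z^j_l|\to0,\qquad\delta_j=\max\{0,|x^j_2|-|z^j_3|\}.$$
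Below, $j$ is large and $C$ denotes constants independent of $j$.

We use the Łojasiewicz inequality [17, Corollary 2.6.7]: if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^N\le C|F_1|$ for some $N\geq1$. Take the set
$$\{(x,z)\mid\operatorname{supp}x\subset T,\ |Ax|=|Az|,\ \|x\|_\infty\le2,\ \|z\|_\infty\le2\},$$
with $F_1=\max_{l\notin\{1,3\}}|z_l|$ and $F_2=\|xx^*-zz^*\|_F$. The hypothesis holds by $2$-injectivity. At the point $(x^j,z^j)/R_j$, we have $F_1\le r_j$ and $F_2\ge|z_1^jz_3^j|/R_j^2\ge1/(CR_j)$. Hence $R_j^{-N}\le Cr_j$, and in particular $0<r_j<1$.

The numbers $|x_2^j|$ and $|z_3^j|$ have positive limits. So $\Delta_q(x^j,z^j)>0$ and the mean value theorem give
$$\delta_j\le C(R_j^{q-1}+r_j^q)\le Cr_j^\kappa,\qquad\kappa:=\min\{q,(1-q)/N\}.$$
Once $p_j\le\kappa$, it follows that
$$\Delta_{p_j}(x^j,z^j)\ge r_j^{p_j}-Cp_j(R_j^{q-1}+\delta_j)\ge(1-Cp_j)r_j^\kappa.$$
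This is positive for large $j$, a contradiction. □

### 5.3. Proof of Theorem 3.3.

*Proof.* Cover $U$ by the interiors of finitely many compact intervals $[a_\nu,b_\nu]\subset(0,\infty)\setminus S$. For each of them, take $u_\nu=\mathbf 1_2$, the vector $v_\nu$ of Lemma 5.5, and the map $B_\nu$ of Lemma 5.3, on disjoint blocks of coordinates. Let $A_0=M\Psi$ be given by Lemma 5.2, so that $S\subset\mathcal P_k(A_0)$. If $C(S,U)$ is large, then $n_0\le n/2$, and we can pad $M$ with zero rows so that $A_0$ has $m$ rows.

(a) *Success on $S$ persists near $A_0$.* Otherwise, there are $A_j\to A_0$ and $p_j\in S\setminus\mathcal P_k(A_j)$ with $p_j\to p\in S$. Normalize the witnessing pairs as in Lemma 5.6(b). If $I=\emptyset$, the limit pair contradicts $p\in\mathcal P_k(A_0)$. So we may assume that $\|x^j\|_2\to\infty$, that $x^j/\|x^j\|_2\to y$, and that $|M\Psi(y+h)|=|M\Psi(y-h)|$.

Suppose that $\Psi(y+h)\not\sim\Psi(y-h)$. Then both vectors, and hence $\Psi y$, lie in some $\operatorname{span}\{u_\nu,v_\nu\}$. Since $y$ is $k$-sparse, the $v_\nu$-coefficient of $\Psi y$ is zero. The $v_\nu$-coefficients of $\Psi(y\pm h)$ thus have equal moduli, and Lemma 5.3 gives a contradiction.

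Therefore $\Psi y(\Psi h)^*+\Psi h(\Psi y)^*=0$. By (5.2), $\Psi y\ne0$, so $\Psi h=\mathrm i\tau\Psi y$ for some $\tau\in\mathbb R$, with $\tau=0$ in the real case. The vector $g=h-\mathrm i\tau y$ lies in $\ker\Psi$. It is nonzero because $h\ne0$ and $\langle y,h\rangle\in\mathbb R$.

With $c_j=\exp(-\mathrm i\tau/\|x^j\|_2)$, we have
$$c_jz^j-x^j=c_jh^j+(c_j-1)x^j\to g.$$
Since $\Delta_{p_j}(x^j,c_jz^j)\le0$, inequality (2.1) gives $\|g_{T^c}\|_p\le\|g_T\|_p$ in the limit. This contradicts (5.2). Hence $S\subset\mathcal P_k(A)$ on an open neighborhood $\mathcal O$ of $A_0$.

(b) *Failure on $U$ holds on an open subset of $\mathcal O$.* As $n-n_0\ge m$, some $A_1\in\mathcal O$ has rank $m$ and the same first $n_0$ columns as $A_0$. Then $A_1v_\nu=D_\nu A_1u_\nu$ for diagonal matrices $D_\nu$ with unimodular entries in $\mathbb F$. For $A$ near $A_1$, set
$$z_\nu(A)=v_\nu+A^*(AA^*)^{-1}(D_\nu Au_\nu-Av_\nu).$$
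We have $|Az_\nu(A)|=|Au_\nu|$, and $z_\nu(A)\to v_\nu$ as $A\to A_1$. On the compact set $U$, we have $\min_\nu\|v_\nu\|_p^p<2$. The same inequality holds for the $z_\nu(A)$ when $A$ is close enough to $A_1$. Thus $U\cap\mathcal P_k(A)=\emptyset$ for all such $A$. □

### 5.4. Proof of Theorem 3.4.

*Proof.* (i) Let $x$ be $k$-sparse with support $T$. Suppose that $|Az|=|Ax|$ and $\|z\|_q\le\|x\|_q$. Problem (1.1) has a solution and $\sigma_K(x)_p=0$, so $x$ is a solution for the exponent $p$. The signal $z$ has the same data. After rotating $x$, instance optimality for $z$ shows that $h=z-x$ satisfies $\|h\|_p\le C\sigma_K(z)_p$.

We now use the standard bound $\sigma_s(y)_p\le s^{1/p-1/q}\|y\|_q$ [11, (1.5)], then (2.1), and then Hölder's inequality:
$$\begin{aligned}\|h\|_p&\le C\sigma_{K-k}(h_{T^c})_p\le C(K-k)^{1/p-1/q}\|h_{T^c}\|_q\\&\le C(K-k)^{1/p-1/q}\|h_T\|_q\le C\Big(\frac{k}{K-k}\Big)^{1/q-1/p}\|h\|_p.\end{aligned}$$
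The last factor in front of $\|h\|_p$ is less than one, so $h=0$.

(ii) Let $s=\lfloor k/2\rfloor$ and fix $\rho\in(2^{1/p},2^{1/q})$. Define $\eta>0$ by $2K\eta^q=s(2-\rho^q)$. On disjoint supports, take
$$u=\mathbf 1_{2s},\qquad v=(\rho\mathbf 1_s,\ \eta\mathbf 1_{2K}).$$
Then $\|v\|_q=\|u\|_q$ and $\|v\|_p>\|u\|_p$. Let $A$ be the matrix given by Lemma 5.1 for the single map of Lemma 5.3. The ambiguity $(u,v)$ shows that $q\notin\mathcal P_k(A)$.

Suppose that a solution $x^\#$ of (1.1) satisfies $x^\#\not\sim x$. Then $x=\alpha u+\beta v$ and $x^\#\sim\bar\beta u+\bar\alpha v$. Since
$$0\ge\Delta_p(x,x^\#)=(|\alpha|^p-|\beta|^p)(\|v\|_p^p-\|u\|_p^p),$$
we have $|\alpha|\le|\beta|$. Hence
$$\|x^\#-x\|_p^p\le2\|x\|_p^p\le4|\beta|^p(s\rho^p+2K\eta^p),\qquad\sigma_K(x)_p^p\ge K\eta^p|\beta|^p.$$
Thus $A$ is $(p,K,C)$-instance optimal with
$$C^p=8+\frac{4s\rho^p}{K\eta^p}=8+4\rho^p\Big(\frac2{2-\rho^q}\Big)^{p/q}\Big(\frac Ks\Big)^{p/q-1}.$$
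Since $s\ge k/3$, this gives $C\le C_{p,q}(K/k)^{1/q-1/p}$. □
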